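# The Gaussian Size of Approximately Efficient Sets in Finite-Dimensional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the set of Tanaka's ε-approximately efficient points can be in the Euclidean space $\mathbf R^d$. For every ordering cone with normality constant $K$, we construct a closed convex set all of whose points are ε-approximately efficient. Its standard Gaussian measure is close to one once $\varepsilon^2$ is large compared with $K\sqrt d\,\log^{5/2}d$. For each $1\le K\le\sqrt d$, an explicit cone shows that this threshold is optimal up to the logarithm, even among nonconvex sets. The construction rests on a theorem that every such cone has a base of Gaussian width $O(K\sqrt d\,\log^{5/2}d)$, cut out by a hyperplane at distance one from the origin. For the Pareto cone we find the largest possible measure up to absolute constants, for all $d$ and ε, both for convex sets and for general Borel sets.

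**Key Words.** Vector optimization, approximately efficient points, normal cones, bases of cones, Gaussian measure, Sperner-type theorems.

## 1. Introduction

Tanaka [14] calls a point of a set $A$ ε-approximately efficient if every point of $A$ which dominates it lies within distance ε of it. Under compactness assumptions he proved that such points exist and approximately dominate $A$. He also observed that they shrink to the efficient set as $\varepsilon\to0$ [14, Proposition 2.2], and he recommended the concept because it rejects certain pathological points. Later papers [5, 6] treat approximate efficiency through co-radiant sets and scalarization. Yokoyama [16] remarks that sets of approximate solutions are in general too large.

These results do not say how much of a set the criterion rejects, and three questions arise. First, how small must ε be before we can guarantee that the approximate solutions form a small set? Secondly, how does the answer depend on the ordering cone? Thirdly, does convexity of $A$ help?

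The closest earlier results that we know belong to Sperner theory. Erdős [3] found the largest family of subsets of a finite set in which no two nested members differ by $k$ or more elements. Engel [2] proved a continuous version, and Mitsis, Pelekis and Vlasák [12] extended it. In our language, Engel's theorem says that a diagonal slab is the largest approximately efficient subset of a cube, for the Pareto cone and the $\ell_1$-norm. That norm is additive on the cone. For the Euclidean norm, slabs turn out to be far from extremal, and a general cone has no product structure to use.

We measure size by the standard Gaussian measure on $\mathbf R^d$, for which typical distances are of order $\sqrt d$. For *every* cone with normality constant $K$, we show that Tanaka's criterion can accept all points of a convex set of almost full measure when ε is only $\sqrt K\,d^{1/4}$, up to a logarithmic factor. For $K\le\sqrt d$, neither exponent can be lowered. For the Pareto cone, the threshold is exactly of order $d^{1/4}$ for Borel sets and $(d\log d)^{1/4}$ for convex sets. The order $d^{1/4}$ is also known as the radius for testing a Gaussian mean against the orthant [15]. In that problem the displacement does not depend on the observed point, whereas here it may.

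The main tool is an estimate for the Gaussian width of a suitable base of a cone. The known width estimates for convex bodies [1, 10] first put the body in a good position by a linear map. Here the Euclidean structure is prescribed, and only the cutting hyperplane may be chosen.

Section 2 fixes the terminology and lists the classical facts we use. Section 3 proves the theorem on bases and constructs the large sets. Section 4 gives cones for which the construction is nearly optimal. Section 5 treats the Pareto cone.

## 2. Approximately Efficient Points and Their Measure

Let $d\ge2$ and $\ell:=1+\log d$. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $g$ for a random vector with law $\gamma$. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

Throughout, $C\ne\{0\}$ is a closed convex cone in $\mathbf R^d$. Its nonnegative polar cone is $C^*$, and $C^{*+}$ is the set of functionals which are positive on $C\setminus\{0\}$. We say that $C$ is *$K$-normal*, where $K\ge1$, if
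$$|u|\le K|u+v|\qquad\text{for all }u,v\in C.$$
By compactness of the unit sphere, the closure of any cone in $\mathbf R^d$ which is acute in the sense of [14] is $K$-normal for some $K$. Self-dual cones, such as the Pareto cone $\mathbf R^d_+$, are $1$-normal.

**Definition 2.1** ([14]). The set $\mathbf{proxmin}_C(A\mid\varepsilon)$ consists of the points $x\in A$ such that $|x-y|<\varepsilon$ for all $y\in A\cap(x-C)$.

If $A$ is Borel, then $A\setminus\mathbf{proxmin}_C(A\mid\varepsilon)$ is a projection of a Borel set. Hence $\mathbf{proxmin}_C(A\mid\varepsilon)$ is $\gamma$-measurable.

**Definition 2.2.** Let $W_C(\varepsilon)$ be the supremum of $\gamma(\mathbf{proxmin}_C(A\mid\varepsilon))$ over all Borel sets $A$. Let $W^{\rm cv}_C(\varepsilon)$ be the supremum over convex Borel sets.

Every subset $S$ of $\mathbf{proxmin}_C(A\mid\varepsilon)$ satisfies
$$x,y\in S,\quad x-y\in C\quad\Longrightarrow\quad|x-y|<\varepsilon. \tag{2.1}$$
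Conversely, (2.1) implies $\mathbf{proxmin}_C(S\mid\varepsilon)=S$. By inner regularity, $W_C(\varepsilon)$ is therefore the supremum of $\gamma(S)$ over compact sets $S$ satisfying (2.1).

For a compact convex set $L$ in an $r$-dimensional Euclidean space, let $\operatorname{vr}(L)$ be the radius of a ball with the same volume. Thus $\operatorname{vr}(L)\asymp\sqrt r\,\operatorname{vol}(L)^{1/r}$. The polar of $L$ in that space is $L^\circ$. We use the following classical facts, in which "symmetric" means symmetric about the origin. See [1] for (F1)–(F4).

**(F1)** *Brunn–Minkowski and Rogers–Shephard.* We have $\operatorname{vr}(L+L')\ge\operatorname{vr}(L)+\operatorname{vr}(L')$ and $\operatorname{vr}(L-L)\le4\operatorname{vr}(L)$.

**(F2)** *Blaschke–Santaló and Bourgain–Milman.* Every convex body $L$ has an interior point $q$ with $\operatorname{vr}(L)\operatorname{vr}((L-q)^\circ)\le1$. If $L$ is symmetric, then $\operatorname{vr}(L)\operatorname{vr}(L^\circ)\gtrsim1$.

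**(F3)** *Reverse Urysohn inequality (Figiel, Tomczak-Jaegermann, Pisier).* For every symmetric convex body $L\subset\mathbf R^r$ there is a positive definite $T$ with $\det T=1$ such that
$$\mathbb E\max_{z\in L}\langle Tg,z\rangle\lesssim\sqrt r\,(1+\log r)\operatorname{vr}(L).$$

**(F4)** *Gaussian concentration.* For a seminorm $N$ and $t\ge1$,
$$\mathbb P\big(N(g)>t\,\mathbb EN(g)\big)\le e^{-(t-1)^2/\pi}.$$
Consequently, if at most $d$ seminorms satisfy $\mathbb EN_j(g)\le1$, then $\mathbb E\max_jN_j(g)\lesssim\sqrt\ell$.

**(F5)** *Khatri–Šidák* [7, 13]. If $L$ is a closed symmetric convex set and $L'$ is a symmetric slab, then $\gamma(L\cap L')\ge\gamma(L)\gamma(L')$.

## 3. Bases of Cones and Large Sets of Approximate Solutions

For $\lambda\in C^{*+}$, put
$$C_\lambda:=\{v\in C\mid\langle\lambda,v\rangle\le1\},\qquad N_\lambda(x):=\max_{v\in C_\lambda}|\langle x,v\rangle|.$$
Then $N_\lambda$ is a seminorm, and
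$$|\langle x,v\rangle|\le N_\lambda(x)\,\langle\lambda,v\rangle\qquad(x\in\mathbf R^d,\ v\in C). \tag{3.1}$$
We call $\mathbb EN_\lambda(g)$ the Gaussian width of the base defined by $\lambda$. We seek a unit vector $\lambda$ for which it is small, and we begin by controlling the volume of one projection of $C_\lambda$.

In the next three lemmas, $C$ is $K$-normal and $\operatorname{int}C\neq\emptyset$. We fix a subspace $E$ of dimension $r\ge1$, with orthogonal projection $P$. For $x\in C$, let
$$I_x:=\{z\mid x+z\in C,\ x-z\in C\}.$$
We use the logarithm of the characteristic function of the cone [4, Section I.3],
$$F(x):=\log\int_{C^*}e^{-\langle f,x\rangle}\,df\qquad(x\in\operatorname{int}C).$$
It is smooth, tends to $+\infty$ at the boundary of $C$, and satisfies
$$F(sx)=F(x)-d\log s\quad(s>0),\qquad F(x+v)\le F(x)\quad(v\in C). \tag{3.2}$$
Its Hessian $H(x)$ is the covariance matrix of the probability density on $C^*$ proportional to $e^{-\langle f,x\rangle}$, and so it is positive definite. Let $G(x)$ be the operator $PH(x)^{-1}$ restricted to $E$.

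**Lemma 3.1.** *For every $x\in\operatorname{int}C$,*
$$\operatorname{vr}(PI_x)\gtrsim\sqrt r\,(\det G(x))^{1/(2r)}.$$

*Proof.* Write $G=G(x)$ and $H=H(x)$. The map $R:=G^{-1}PH^{-1}$ is a projection onto $E$, in general not orthogonal. Let $f$ be a random vector with the density just described. Then $Rf$ has covariance $G^{-1}$ on $E$, and its density is
$$p(z)=\text{const}\cdot\int_{\ker R}\mathbf 1_{C^*}(z+w)\,e^{-\langle z+w,x\rangle}\,dw.$$
Gaussian laws maximize entropy for a given covariance, so
$$\sup p\ge(2\pi e)^{-r/2}(\det G)^{1/2}.$$

Let $D:=\{u\in C^*\mid\langle u,x\rangle\le1\}$. For $u\in C^*$ we have $C^*+u\subset C^*$, and hence $p(z+Ru)\ge e^{-\langle u,x\rangle}p(z)$. Integrating $p$ over $z+r\,RD$ gives
$$1\ge e^{-r}r^r\operatorname{vol}(RD)\,p(z)\qquad\text{for every }z\in E.$$
It follows that $\operatorname{vr}(RD)\lesssim r^{-1/2}(\det G)^{-1/(2r)}$.

Now $I_x=(D\cup-D)^\circ$ and $0\in D$. Thus $I_x^\circ=\operatorname{conv}(D\cup-D)\subset D-D$. Since $R$ is the identity on $E$,
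$$(PI_x)^\circ=I_x^\circ\cap E\subset RD-RD.$$
The Rogers–Shephard and Bourgain–Milman inequalities give the conclusion. ∎

The next proof finds a good point by averaging the Jacobian of a gradient map. This device is borrowed from Klartag [8].

**Lemma 3.2.** *For every $\lambda\in C^{*+}$ there is $x\in\operatorname{int}C$ such that*
$$\langle\lambda,x\rangle\le4d\qquad\text{and}\qquad(\det G(x))^{1/(2r)}\ge\tfrac12\sqrt d\,\operatorname{vr}(PC_\lambda).$$

*Proof.* Put $Q:=PC_\lambda$, a convex body in $E$, and $\Psi(x):=F(x)+\langle\lambda,x\rangle$. By (3.2) and the boundary behavior of $F$, the sublevel sets of $\Psi$ are compact subsets of $\operatorname{int}C$. Let $x_0$ minimize $\Psi$. On the open convex set $P(\operatorname{int}C)\subset E$, define
$$\psi(z):=\min\{\Psi(x)\mid x\in\operatorname{int}C,\ Px=z\}.$$
The minimizer $x(z)$ is unique, and it is smooth by the implicit function theorem. Differentiating the identities $\nabla\Psi(x(z))=\nabla\psi(z)$ and $Px(z)=z$, we get
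$$\nabla^2\psi(z)=G(x(z))^{-1}. \tag{3.3}$$
In particular, $\psi$ is strictly convex and $\nabla\psi$ is injective.

For $v\in C_\lambda$, (3.2) gives $\Psi(x_0+d\,v)\le\Psi(x_0)+d$. Hence
$$\Psi(x_0)\le\psi\le\Psi(x_0)+d\qquad\text{on }Z:=Px_0+d\,Q. \tag{3.4}$$
Let $z\in Z$ and $s:=\langle\lambda,x(z)\rangle/d$. Then
$$\Psi(x_0)\le\Psi(x(z)/s)=\psi(z)+d(1-s+\log s).$$
By (3.4), $s-\log s\le2$, and so $s\le4$. Thus the first assertion holds for every $x(z)$ with $z\in Z$.

Choose $q\in\operatorname{int}Q$ as in (F2), and put $Z':=Px_0+\frac d2(q+Q)\subset Z$. If $z\in Z'$ and $q'\in Q$, then $z+\frac d2(q'-q)\in Z$. Convexity and (3.4) give $\langle\nabla\psi(z),q'-q\rangle\le2$. Therefore $\nabla\psi(Z')\subset2(Q-q)^\circ$, and
$$\int_{Z'}\det\nabla^2\psi\le2^r\operatorname{vol}((Q-q)^\circ).$$
Since $\operatorname{vol}(Z')=(d/2)^r\operatorname{vol}(Q)$, some $z\in Z'$ satisfies
$$\det\nabla^2\psi(z)\le\Big(\frac4d\Big)^r\frac{\operatorname{vol}((Q-q)^\circ)}{\operatorname{vol}(Q)}\le\Big(\frac4d\Big)^r\operatorname{vr}(Q)^{-2r}.$$
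By (3.3), the point $x(z)$ has both properties. ∎

**Lemma 3.3.** *There is $\lambda\in C^{*+}$ with $|\lambda|\le3K$ and $\operatorname{vr}(PC_\lambda)\lesssim\sqrt{d/r}$.*

*Proof.* The function $\omega(x):=\operatorname{vr}(PI_x)$ is nonnegative and positively homogeneous on $C$. It is superadditive by (F1), because $I_x+I_y\subset I_{x+y}$.

Each $z\in I_x$ is the difference of the two vectors $(x\pm z)/2\in C$, whose sum is $x$. Normality gives $|z|\le2K|x|$, and hence $\omega(x)\le2K|x|$. By the Hahn–Banach sandwich theorem, there is $\lambda_0$ with $|\lambda_0|\le2K$ and $\omega\le\langle\lambda_0,\cdot\rangle$ on $C$.

Let $\lambda$ be the sum of $\lambda_0$ and a unit vector of $C^{*+}$. Take $x$ from Lemma 3.2. By Lemma 3.1,
$$4d\ge\langle\lambda,x\rangle\ge\omega(x)\gtrsim\sqrt{rd}\,\operatorname{vr}(PC_\lambda).\qquad∎$$

**Theorem 3.1.** *For every $K$-normal cone $C\subset\mathbf R^d$ there is a unit vector $\lambda\in C^{*+}$ such that*
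$$\mathbb EN_\lambda(g)\le\Lambda:=c_0K\sqrt d\,\ell^{5/2},$$
*where $c_0$ is an absolute constant.*

*Proof.* Working in the linear span of $C$, we may assume $\operatorname{int}C\ne\emptyset$; the case of a ray is trivial. We write $g_E$ for the orthogonal projection of $g$ onto a subspace $E$.

Let $\dim E=r\ge1$, and take $\lambda_E$ from Lemma 3.3. On $E$, the seminorm $N_{\lambda_E}$ is the support function of the symmetric convex hull of $PC_{\lambda_E}$. By (F1) and (F3), there is a positive definite $T$ on $E$ with $\det T=1$ and
$$\mathbb EN_{\lambda_E}(Tg_E)\lesssim\sqrt r\,\ell\,\sqrt{d/r}=\sqrt d\,\ell.$$
Let $t_1\ge\dots\ge t_r$ be the eigenvalues of $T$. Some $k$ satisfies $t_k\ge r/(3k)$, since otherwise $\det T<r^r/(3^rr!)<1$.

Let $E'$ be spanned by the first $k$ eigenvectors. The vector $Tg_E$ has the law of $t_kg_{E'}$ plus an independent centered Gaussian vector. Jensen's inequality gives
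$$\mathbb EN_{\lambda_E}(g_{E'})\lesssim\frac kr\sqrt d\,\ell.$$

Apply this step to $E=\mathbf R^d$, then to the orthogonal complement of $E'$ in $E$, and so on. We obtain an orthogonal decomposition $\mathbf R^d=E_1\oplus\dots\oplus E_m$ and vectors $\lambda_j\in C^{*+}$ with
$$|\lambda_j|\le3K,\qquad\mathbb EN_{\lambda_j}(g_{E_j})\lesssim\theta_j\sqrt d\,\ell,\qquad\theta_j:=\frac{\dim E_j}{\dim(E_j\oplus\dots\oplus E_m)}.$$
Since $k/r\le\sum_{i=r-k+1}^r1/i$, we have $\sum_j\theta_j\le\sum_{i\le d}1/i\le\ell$. Hence $\mu:=\sum_j\theta_j\lambda_j$ lies in $C^{*+}$ and has norm at most $3K\ell$.

By (3.1), for all $v\in C$,
$$|\langle g,v\rangle|\le\sum_jN_{\lambda_j}(g_{E_j})\langle\lambda_j,v\rangle\le\Big(\max_j\theta_j^{-1}N_{\lambda_j}(g_{E_j})\Big)\langle\mu,v\rangle.$$
Thus (F4) gives $\mathbb EN_\mu(g)\lesssim\sqrt d\,\ell^{3/2}$. The unit vector $\lambda:=\mu/|\mu|$ satisfies $N_\lambda=|\mu|N_\mu$, and the theorem follows. ∎

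**Theorem 3.2.** *Let $C\subset\mathbf R^d$ be $K$-normal, let $\varepsilon>0$, and put $s:=\varepsilon^2/\Lambda$. There is a closed symmetric convex set $A$ such that*
$$\mathbf{proxmin}_C(A\mid\varepsilon)=A,\qquad\gamma(A)\gtrsim\min\{1,s\},\qquad\gamma(A)\ge1-3e^{-s/50}.$$

*Proof.* Take $\lambda$ from Theorem 3.1, put $t:=\max\{3,\sqrt s\}$, and define
$$A:=\Big\{x\ \Big|\ N_\lambda(x)\le t\Lambda,\ \ |\langle\lambda,x\rangle|\le\frac s{5t}\Big\}.$$
Let $x,y\in A$ and $v:=x-y\in C$. By (3.1),
$$|v|^2\le N_\lambda(v)\langle\lambda,v\rangle\le2t\Lambda\cdot\frac{2s}{5t}<\varepsilon^2.$$
So $A$ satisfies (2.1). By (F4) and (F5),
$$\gamma(A)\ge\big(1-e^{-(t-1)^2/\pi}\big)\,\mathbb P\big(|g_1|\le s/(5t)\big)\gtrsim\min\{1,s\}.$$
For $s\ge9$, the product is at least $1-e^{-4s/(9\pi)}-2e^{-s/50}$, which gives the last estimate. For $s<9$ that estimate is trivial. ∎

The same construction applies to ordinary volume.

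**Corollary 3.1.** *Let $C\subset\mathbf R^d$ be $K$-normal and $\delta>0$. The closed unit ball contains a compact convex set, all of whose points are δ-approximately efficient, with relative volume at least*
$$1-6\exp\Big(-\frac{\delta^2\sqrt d}{200\,c_0K\ell^{5/2}}\Big).$$

*Proof.* Take $A$ from Theorem 3.2 with $\varepsilon=\delta\sqrt d/2$, and intersect $(2/\sqrt d)A$ with the ball. Since $A$ is convex and contains the origin, the omitted fraction of the volume is at most
$$\beta:=\mathbb P\Big(\frac{\sqrt d}2\,\frac g{|g|}\notin A\Big).$$
The length and the direction of $g$ are independent, and $\mathbb P(|g|\ge\sqrt d/2)\ge1/2$. Hence $\beta/2\le\mathbb P(g\notin A)$. ∎

## 4. Cones for Which the Bound Is Nearly Attained

We now show that the quantity $K\sqrt d$ in Theorem 3.2 has the right order. The proof measures how long a random increasing path stays in a set, following the idea of Lubell's proof of Sperner's theorem [9].

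Let $1\le K\le\sqrt d$, $n:=\lfloor d/2\rfloor$ and $b:=\max\{1,\sqrt{K^2-1}\}$, so that $K/\sqrt2\le b\le K$. Define
$$C(K):=\{(t_1,y_1,\dots,t_n,y_n)\mid|y_i|\le bt_i\text{ for all }i\},$$
with an extra factor $\mathbf R_+$ if $d$ is odd. If $b=1$, this cone is isometric to $\mathbf R^d_+$. Otherwise each block of a vector in the cone satisfies $t_i^2+y_i^2\le K^2t_i^2$, and $t_i$ is increasing for the order. In both cases $C(K)$ is $K$-normal.

**Theorem 4.1.** *If $1\le K\le\sqrt d$ and $\varepsilon\ge1$, then*
$$W_{C(K)}(\varepsilon)\lesssim\frac{\varepsilon^2}{K\sqrt d}.$$

*Proof.* Let $S$ be a compact set satisfying (2.1). Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $a:=1/(2b)$.

*The path.* For $i\le n$, take independent random variables $U_i$, $Y_i$, $\tau_i$, where $U_i$ is uniform on $[0,1]$, $Y_i$ is standard normal, and $\tau_i$ is uniform on $[-1,1]$. Let $T_i^\pm$ be the $U_i$-quantile of the density $(1\pm a\operatorname{sgn}t)\varphi(t)$. Then $T_i^-\le T_i^+$.

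Call $i$ *active* if $U_i\in[\frac18,\frac14]$ and $|Y_i|\in[\frac1{16},\frac18]$. The probability $p_0$ of this event is a positive absolute constant. Since $a\le\frac12$ and $(\Phi^{-1})'\ge2$, an active index satisfies
$$T_i^+-T_i^-=\Phi^{-1}\Big(\frac{U_i}{1-a}\Big)-\Phi^{-1}\Big(\frac{U_i}{1+a}\Big)\ge4aU_i\ge\frac1{4b}.$$
Put $Y_i^+:=-Y_i$ if $i$ is active, and $Y_i^+:=Y_i$ otherwise. Then $Y_i^+$ is standard normal and independent of $U_i$. Moreover $|Y_i^+-Y_i|\le b(T_i^+-T_i^-)$.

For $\theta\in[-1,1]$, let the $i$-th block of $X(\theta)$ be $(T_i^-,Y_i)$ when $\theta<\tau_i$, and $(T_i^+,Y_i^+)$ when $\theta\ge\tau_i$. If $d$ is odd, the last coordinate is an independent standard normal variable which does not move. The path is increasing for $C(K)$. When an active block switches, it moves by at least $1/8$.

Put $\theta_0:=b/(4\sqrt n)$. Since $b\le\sqrt d\le\sqrt{3n}$, we have $\theta_0<1/2$. Let $\Theta$ be the time which the path spends in $S$ during $[-\theta_0,\theta_0]$.

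*A lower bound for $\mathbb E\Theta$.* The density of $X(\theta)$ with respect to $\gamma$ is $\rho_\theta=\prod_i(1+\theta a\operatorname{sgn}t_i)$. For $|\theta|\le\theta_0$, almost everywhere,
$$\rho_\theta\rho_{-\theta}=(1-\theta^2a^2)^n\ge\tfrac{63}{64}.$$
Hence $\rho_\theta+\rho_{-\theta}\ge1$. Integrating over $S$ and over $0\le\theta\le\theta_0$ gives
$$\mathbb E\Theta\ge\theta_0\,\gamma(S). \tag{4.1}$$

*An upper bound for $\mathbb E\Theta$.* Let $k:=\lceil64\varepsilon^2\rceil$. Let $\sigma$ be the first time in $[-\theta_0,\theta_0]$ at which the path is in $S$, with $\sigma=\theta_0$ if there is none. Let $\sigma'$ be the time of the $k$-th active switch after $\sigma$, or $\theta_0$ if that switch has not occurred by then.

Different blocks are orthogonal. So, after $k$ further active switches, the path remains at distance at least $\varepsilon$ from $X(\sigma)$. By (2.1), $\Theta\le\sigma'-\sigma$.

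Let $m(\theta)$ be the number of active indices with $\tau_i>\theta$. Given all $U_i$ and $Y_i$, active switches occur with intensity $m(\theta)/(1-\theta)$, and $\sigma,\sigma'$ are stopping times. Therefore
$$k\ge\mathbb E\int_\sigma^{\sigma'}\frac{m(\theta)}{1-\theta}\,d\theta\ge\tfrac12\,\mathbb E\big[\Theta\,m(\tfrac12)\big].$$
The variable $m(\frac12)$ is binomial with parameters $n$ and $p_0/4$. By Chebyshev's inequality, it is below $np_0/8$ with probability $\lesssim1/n$. Since $\Theta\le1$, we get $\mathbb E\Theta\lesssim k/n$.

With (4.1), this gives $\gamma(S)\lesssim k/(n\theta_0)\lesssim\varepsilon^2/(K\sqrt d)$. ∎

Theorems 3.2 and 4.1 combine as follows.

**Corollary 4.1.** *Let $1\le K\le\sqrt d$ and $\varepsilon\ge1$. With the infima taken over all $K$-normal cones in $\mathbf R^d$,*
$$\min\Big\{1,\frac{\varepsilon^2}{K\sqrt d\,\ell^{5/2}}\Big\}\lesssim\inf_CW_C^{\rm cv}(\varepsilon)\le\inf_CW_C(\varepsilon)\lesssim\min\Big\{1,\frac{\varepsilon^2}{K\sqrt d}\Big\}.$$

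**Remark 4.1.** At $K=\sqrt d$, the threshold $\sqrt K\,d^{1/4}$ reaches $\sqrt d$. No cone has a threshold of larger order, because a ball of diameter less than ε always satisfies (2.1).

## 5. The Pareto Cone and Convexity

In this section $C=\mathbf R^d_+$. We find both quantities of Definition 2.2 up to absolute constants. The result for convex sets shows that some logarithmic factor is necessary in Theorems 3.1 and 3.2.

**Theorem 5.1.** *For $C=\mathbf R^d_+$ and all $\varepsilon>0$,*
$$W_C(\varepsilon)\asymp\min\Big\{1,\frac{\varepsilon+\varepsilon^2}{\sqrt d}\Big\}.$$

*Proof.* The slab $\{|\sum_ix_i|\le\varepsilon/3\}$ satisfies (2.1), and its measure is $\gtrsim\min\{1,\varepsilon/\sqrt d\}$.

Next, put $\chi(x):=\sum_ix_i|x_i|$. For real numbers $s\le t$ we have $t|t|-s|s|\ge(t-s)^2/2$. Hence $\chi^{-1}(J)$ satisfies (2.1) for every closed interval $J$ of length $\varepsilon^2/3$. The variable $\chi(g)$ has mean $0$ and variance $3d$, so it lies in $[-3\sqrt d,3\sqrt d]$ with probability at least $2/3$. Covering that range by such intervals, we find one with $\gamma(\chi^{-1}(J))\gtrsim\min\{1,\varepsilon^2/\sqrt d\}$.

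For $\varepsilon\ge1$, the upper bound is Theorem 4.1 with $K=1$. Let $\varepsilon\le1$, and let $S$ be a compact set satisfying (2.1). The closed set $U:=S+\{v\in C\mid|v|\ge\varepsilon\}$ is disjoint from $S$, and $U+C\subset U$.

Let $g'$ be obtained by adding ε to one uniformly chosen coordinate of $g$. If $g\in S\cup U$, then $g'\in U$. The density of $g'$ with respect to $\gamma$ is $\rho=d^{-1}\sum_ie^{\varepsilon x_i-\varepsilon^2/2}$. Thus
$$\gamma(S)\le\int_U(\rho-1)\,d\gamma\le\|\rho-1\|_{L^2(\gamma)}=\sqrt{(e^{\varepsilon^2}-1)/d}\lesssim\varepsilon/\sqrt d.\qquad∎$$

**Theorem 5.2.** *For $C=\mathbf R^d_+$ and all $\varepsilon>0$,*
$$W^{\rm cv}_C(\varepsilon)\asymp\min\Big\{1,\frac\varepsilon{\sqrt d}+\frac{\varepsilon^2}{\sqrt{d\,\ell}}\Big\}.$$

*Proof.* For the lower bound, we use the slab from the preceding proof and the convex set
$$\Big\{x\ \Big|\ \max_i|x_i|\le2\sqrt\ell,\ \ \Big|\sum_ix_i\Big|\le\frac{\varepsilon^2}{10\sqrt\ell}\Big\}.$$
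This set satisfies (2.1), because $|v|^2\le(\max_iv_i)\sum_iv_i$ on $C$. The cube in its definition has measure at least $1/2$. By (F5), the measure of the set is $\gtrsim\min\{1,\varepsilon^2/\sqrt{d\ell}\}$.

For the upper bound, Theorem 5.1 allows us to assume $\varepsilon\ge1$. We may then assume that $d$ exceeds a large absolute constant. Put
$$L:=\min\Big\{\varepsilon,\sqrt{\tfrac12\log d}\Big\}\ge1,\qquad k:=\lceil\varepsilon^2/L^2\rceil,\qquad q:=16k/d.$$
Since $kL\asymp\varepsilon+\varepsilon^2/\sqrt\ell$, it suffices to prove a bound of order $kL/\sqrt d$. We may assume $kL\le\sqrt d$. Then $qd^{1/4}\le\frac12$ and $qL^2\le1$.

Let $A$ be a convex Borel set such that $S:=\mathbf{proxmin}_C(A\mid\varepsilon)$ is nonempty. The norm is increasing on $C$, so
$$x\in S,\quad v\in C,\quad|v|\ge\varepsilon\quad\Longrightarrow\quad x-v\notin A+C. \tag{5.1}$$
In particular, $A+C$ is a proper convex subset of $\mathbf R^d$. With $\mathbf 1=(1,\dots,1)$, define
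$$h(y):=\inf\{s\in\mathbf R\mid y+s\mathbf 1\in A+C\}.$$
This function is finite, convex and nonincreasing, and $h(y+s\mathbf 1)=h(y)-s$. The sets $A+C$ and $\{h\le0\}$ differ by a null set.

Every subgradient of $h$ is the negative of a probability vector. So, for each $y$, there is a probability vector $p(y)$ with
$$0\le\Delta(y,v):=h(y)-h(y+v)\le\langle p(y),v\rangle\qquad(v\in C). \tag{5.2}$$
Also, $\Delta(\cdot,v)$ is constant on each line parallel to $\mathbf 1$.

*A random improvement.* Put $w(t):=\exp(L\min\{t,L\}-L^2/2)$. We have $\varphi(t)w(t)\le\varphi(t-L)$, with equality for $t\le L$. Therefore $\frac12\le\mathbb Ew(g_1)\le1$. Moreover $w\le d^{1/4}$, so that $qw\le\frac12$.

Given $g$, let $B_i\in\{0,1\}$ be independent with means $qw(g_i)$, and put $Y:=g-LB$. By Chebyshev's inequality, $\sum_iw(g_i)\ge d/4$ outside an event of probability at most $16d^{-3/4}$. When this inequality holds, the conditional mean of $\sum_iB_i$ is at least $4k$, and its conditional variance is at most its mean. Hence $\sum_iB_i\ge k$, and so $|LB|\ge\varepsilon$, with conditional probability at least $\frac12$. Both $g$ and $Y$ have densities, so (5.1) gives
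$$\tfrac12\big(\gamma(S)-16d^{-3/4}\big)\le\mathbb P\big(h(Y+LB)\le0<h(Y)\big). \tag{5.3}$$

*The law of $Y$.* The coordinates of $Y$ are independent with density $f=\varphi m$, where
$$m(t)=1-qw(t)+qe^{-L\max\{t,0\}}.$$
Here $\frac12\le m\le2$, and $|m'|\le qL(w+1)$ almost everywhere. Consequently
$$\int\frac{(f')^2}f\le4+4q^2L^2\,\mathbb E(w(g_1)+1)^2\le16.$$
Let $f_d$ be the density of $Y$, and let $\partial$ denote differentiation in the direction $\mathbf 1/\sqrt d$. The variables $(f'/f)(Y_i)$ are independent and centered. Hence
$$\int|\partial f_d|=\mathbb E\Big|d^{-1/2}\sum_i(f'/f)(Y_i)\Big|\le4. \tag{5.4}$$

*The probability of crossing the boundary.* Given $Y$, the variables $B_i$ are independent, with means $qe^{-L\max\{Y_i,0\}}/m(Y_i)\le2q$. Let $B'$ be independent of $Y$, with independent Bernoulli coordinates of mean $2q$. Since $h$ is nonincreasing, the right side of (5.3) is at most
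$$\mathbb P\big(0<h(Y)\le\Delta(Y,LB')\big).$$

Fix a line parallel to $\mathbf 1$. For given $B'$, this event cuts out an interval of length $\sqrt d\,\Delta$ on the line. By (5.2), the mean of this length is at most $2qL\sqrt d$. The maximum of $f_d$ on the line is at most half the integral of $|\partial f_d|$ along it.

Integrating over all such lines and using (5.4), we bound the probability by $4qL\sqrt d=64kL/\sqrt d$. Thus (5.3) gives $\gamma(S)\lesssim kL/\sqrt d$. ∎

## 6. Conclusions

We have examined how far the convergence in [14, Proposition 2.2] can be made quantitative, uniformly in the set $A$, for the Euclidean norm and the Gaussian measure on $\mathbf R^d$. The results are the following:

(i) every $K$-normal cone has a base, defined by a unit functional, of Gaussian width $O(K\sqrt d\,\log^{5/2}d)$;

(ii) for every such cone, Tanaka's criterion accepts all points of some convex set of almost full measure once $\varepsilon\gg\sqrt K\,d^{1/4}\log^{5/4}d$;

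(iii) for each $1\le K\le\sqrt d$, there is a $K$-normal cone for which the approximate solutions of every Borel set have small measure when $1\le\varepsilon\ll\sqrt K\,d^{1/4}$;

(iv) for the Pareto cone, the threshold is of order $d^{1/4}$ for Borel sets and $(d\log d)^{1/4}$ for convex sets.

The best exponent of the logarithm in Theorems 3.1 and 3.2 lies between $1/2$ and $5/2$. We have not determined it.
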